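\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\allowdisplaybreaks

\title{The Exact Bias Cost of a Fast Rate in\\ Emphatic Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PER-ETD method of Guan, Xu and Liang reaches the fixed point of emphatic temporal difference (ETD) learning with polynomially many samples. Its guarantee is slower than the on-policy rate when $\gamma^2\rho>1$, where $\gamma$ is the discount factor and $\rho$ bounds the importance ratios. One may hope to recover the on-policy rate by allowing a bias of $B$ times the approximation error, for a small $B$. We determine exactly when this is possible. There is an explicit $B_*>0$, depending only on $\gamma$, $\rho$ and the conditioning of the features, at which the minimax rate jumps. For every $B<B_*$, the root mean square error in excess of the allowance has order $T^{-\log(1/\gamma)/\log\rho}$ after $T$ samples, the same as with no allowance. For every $B\ge B_*$, it has order $T^{-1/2}$. The lower bound holds for all estimators. The threshold itself is attained by a new method, SR-ETD (Shrunk and Restarted ETD), which applies a nonlinear shrinkage to the trace. Consequently, $\sqrt{1+B_*^2}$ is the exact optimal approximation factor for linear off-policy evaluation from a trajectory at the parametric rate.
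\end{abstract}

\section{Introduction}

Off-policy evaluation estimates the value function of a target policy from a trajectory of a behavior policy. With linear function approximation, the one-step temporal difference (TD) solution can be arbitrarily worse than the best linear approximation \cite{kolter}. Emphatic TD (ETD) learning \cite{sutton,yu15} corrects this with traces built from products of importance ratios. For $\lambda=1$, its fixed point is the best linear approximation under the behavior distribution. The traces, however, can have infinite variance \cite{hallak}.

Guan, Xu and Liang \cite{guan} proposed PER-ETD, which restarts the traces with a period $b$. When $b$ is logarithmic in the number of iterations, PER-ETD converges to the ETD fixed point at a polynomial rate that does not involve the number of states. Their exponent deteriorates as $\gamma^2\rho$ increases beyond $1$, and it is tiny when $\gamma$ is near $1$. A constant period keeps the variance bounded, and leaves a bias that scales with the approximation error.

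A user who has chosen linear features has already accepted an approximation error. An additional bias of one percent of that error would be harmless. On-policy, multi-step TD achieves any such percentage at the parametric rate. This leads to the question that we study.

\emph{How much bias, relative to the approximation error, must an off-policy method accept in order to converge at the on-policy rate, and what does it gain by accepting less?}

We find the exact amount, and we show that any smaller amount leaves the minimax rate unchanged.

\subsection{Main Contributions}

Let $\eps$ be the distance in $L^2(d_\mu)$ from the value function to the span of the features, where $d_\mu$ is the stationary distribution of the behavior policy. Let $R_T(B)$ be the smallest worst-case remainder in a guarantee of the form
\[
\text{root mean square distance to the ETD(1) fixed point}\ \le\ B\eps+R_T(B).
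\]
For $\gamma^2\rho>1$ and $a=\log(1/\gamma^2)/\log\rho<1$, we prove that
\begin{equation}\label{eq:main}
R_T(B)\asymp\begin{cases}T^{-a/2},&0\le B<B_*,\\ T^{-1/2},&B\ge B_*.\end{cases}
\end{equation}
No logarithmic factors are hidden. The threshold $B_*$ is the cotangent of the angle between two explicit random variables (Section~\ref{sec:notation}). It depends on a condition number $\kappa\ge1$ of the features. It grows like $\kappa^{(1-a)/(2a)}$, and for $\kappa=1$ it equals
\begin{equation}\label{eq:kappa1}
B_*=\frac1{1-\gamma}\sqrt{\frac{(\rho-1)(\gamma^2\rho-1)}{\rho}}.
\end{equation}

(a) The lower bound (Theorem~\ref{thm:lower}) uses one feature, two actions and $\Oc(\log T)$ states. It applies to estimators that see the states and know the transition kernel. No choice of period, trace parameter or variance reduction can avoid it.

(b) Most of our work goes into showing that this example is exactly extremal, in every dimension (Theorem~\ref{thm:upper}). We design a scalar shrinkage of the trace and prove a sharp pathwise bound on the part of the trace that it discards. To pass from one feature to many without losing the constant, we shrink coordinatewise in a basis that is chosen again at each restart.

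(c) For the constant feature, we compute the exact worst-case relative bias of PER-ETD($\lambda$) with period $b$ (Proposition~\ref{prop:per}). It exceeds $1$ for all $b$ and $\lambda$, even when $B_*$ is arbitrarily small, and it grows exponentially with $b$.

\subsection{Related Works}

\textbf{ETD and variance control:} The variance of emphatic traces has been reduced by extra decay \cite{hallak}, truncation \cite{zhang} and restarts \cite{guan}. Other off-policy methods clip the ratios \cite{munos}, and the resulting tradeoffs are studied in \cite{rowland}. The closest algorithmic idea to ours is that of Yu, Mahmood and Sutton \cite{yu18}, who let the decay of the trace depend on its current size so that it stays bounded. These works do not identify the least bias that is compatible with a fast rate.

\textbf{Optimal approximation factors:} Mou, Pananjady and Wainwright \cite{mou} determined the optimal factor up to constants for independent on-policy transitions. They also noted that a full trajectory allows a factor arbitrarily close to $1$. Duan and Wainwright \cite{duan} studied that on-policy trajectory setting. Amortila, Jiang and Szepesv\'ari \cite{ajs} determined optimal off-policy factors up to constants for one-step transitions, in the limit of infinite data. Recent finite-sample bounds for one-step linear evaluation appear in \cite{ahkj}.

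\textbf{Comparison to the closest lower bounds:} In our setting the states are visible and $d_\mu$ has full support, so the infinite-data factor of \cite{ajs} is $1$. The threshold $B_*$ appears only when a rate is required. The view of an approximation factor as an angle is from \cite{ajs}, and values that grow by $1/\gamma$ per step appear in \cite{ajx}. Hu and Wager \cite{hu} used chains with resets to prove slow minimax rates for average-reward evaluation, and Mehrabi and Wager \cite{mehrabi} obtained such rates by truncating weights. The case $B=0$ of \eqref{eq:main} is a discounted analogue of those results. Our contribution is the jump, its exact location, and an estimator that attains it.

\textbf{Techniques:} We use rejection sampling of logged actions (see, e.g., \cite{mandel}), a potential function in the style of Burkholder \cite{burkholder}, and Blackwell's approachability argument \cite{blackwell}. The last step of the upper bound adapts the Pythagorean error bound for projected contractions \cite{tvr}.

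\section{Background and Preliminaries}

\subsection{Markov Decision Process}

We consider a Markov decision process (MDP) with finite state and action spaces, reward function $r(s,a)$ and discount factor $\gamma\in(0,1)$. The target policy $\pi$ and the behavior policy $\mu$ induce transition matrices $P_\pi$ and $P_\mu$. The value function is $V=(I-\gamma P_\pi)^{-1}r_\pi$, where $r_\pi(s)=\sum_a\pi(a|s)r(s,a)$. The data form one trajectory $(s_0,a_0,r_0,\dots,s_T)$ generated by $\mu$, and $\rho_t=\pi(a_t|s_t)/\mu(a_t|s_t)$.

The feature matrix $\Phi$ has rows $\phi(s)^\top$ with $\phi(s)\in\mathbb R^d$. We write $\|f\|_\mu^2=\sum_sd_\mu(s)f(s)^2$ and $\Sigma=\sum_sd_\mu(s)\phi(s)\phi(s)^\top$.

\subsection{ETD, PER-ETD and the Bias Allowance}

ETD($\lambda$) moves $\theta$ in the direction $\rho_t\big(r_t+\gamma\phi(s_{t+1})^\top\theta-\phi(s_t)^\top\theta\big)e_t$, where $F_0=1$, $e_0=\phi(s_0)$ and
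\begin{equation}\label{eq:etd}
F_t=\gamma\rho_{t-1}F_{t-1}+1,\qquad e_t=\gamma\lambda\rho_{t-1}e_{t-1}+\big(\lambda+(1-\lambda)F_t\big)\phi(s_t).
\end{equation}
PER-ETD($\lambda$) runs \eqref{eq:etd} for $b$ steps, makes one update, and restarts the traces. The fixed point of ETD(1) and its approximation error are
\[
\theta^*=\arg\min_\theta\|\Phi\theta-V\|_\mu,\qquad \eps=\|\Phi\theta^*-V\|_\mu .
\]
An estimator $\hat\theta$ is any randomized function of the trajectory. It may use the two policies, the features, and the constants that define the problem class $\Mc$ of Section~\ref{sec:assumptions}.

\begin{definition}[Remainder under a bias allowance]
Let $\err(\hat\theta)=(\E\|\Phi\hat\theta-\Phi\theta^*\|_\mu^2)^{1/2}$. For $B\ge0$, define
\[
R_T(B)=\inf_{\hat\theta}\ \sup_{\Mc}\ \big\{\err(\hat\theta)-B\eps\big\}.
\]
\end{definition}

The case $B=0$ asks for convergence to the fixed point itself, as in \cite{guan}. Since
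\begin{equation}\label{eq:pyth}
\E\|\Phi\hat\theta-V\|_\mu^2=\eps^2+\err(\hat\theta)^2,
\end{equation}
an allowance $B$ corresponds to an approximation factor $\sqrt{1+B^2}$.

\subsection{Notations}\label{sec:notation}

Fix $\gamma\in(0,1)$, $\rho>\gamma^{-2}$ and $\kappa\ge1$, and put
\[
a=\frac{\log(1/\gamma^2)}{\log\rho},\qquad q=\frac1{\gamma^2\rho},\qquad m=\frac{\rho}{\rho-1}.
\]
Let $K$ be geometric with $\Pb(K\ge k)=\rho^{-k}$ for $k=0,1,\dots$, and let $H=\gamma^{-K}$. Then
\begin{equation}\label{eq:moments}
\E[K+1]=m,\qquad \E H=\frac{\gamma(\rho-1)}{\gamma\rho-1},\qquad \E H^2=\frac{\gamma^2(\rho-1)}{\gamma^2\rho-1}.
\end{equation}
Let $G=\min\{\tau H,1\}$, where $\tau\in(0,1]$ is the unique number with $\E G^2=1/\kappa$. The threshold is defined by
\begin{equation}\label{eq:threshold}
c_*=\frac{\E[GH]}{\sqrt{\E G^2\,\E H^2}}\in(0,1),\qquad B_*=\frac{c_*}{\sqrt{1-c_*^2}}.
\end{equation}
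We also use
\[
\omega=\frac{\E[GH]}{\tau\,\E H^2}\in(0,1),\qquad \beta=\frac{c_*^2-\omega}{\kappa}.
\]
The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $v^{\otimes2}=vv^\top$. Unless stated otherwise, implied constants depend only on $\gamma,\rho,\kappa$ and the mixing constants $C_M,\chi$ below. We write $Z=\Oc_2(\delta)$ if $(\E\|Z\|^2)^{1/2}=\Oc(\delta)$.

\section{Proposed SR-ETD Algorithm}

\noindent\textbf{Drawback of a fixed period:} Bias arises from the part of the trace that an algorithm discards. PER-ETD keeps the whole trace for $b$ steps and then discards all of it, when its second moment may have reached $(\gamma^2\rho)^b$. SR-ETD instead discards a portion at every step. It has three ingredients.

\textbf{Random restarts.} We accept transition $t$ with probability $\rho_t/\rho$. An accepted transition receives importance weight $\rho$, and a rejected one receives weight $0$. The conditional mean of the weight is still $\rho_t$. A rejection therefore restarts the trace without creating bias.

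\textbf{Shrinkage.} Let $\ell$ be the odd function given for $x\ge0$ by
\begin{equation}\label{eq:ell}
\ell(x)=\left(\frac{x}{\gamma^2\rho-1}-\frac{\E\big[H\min\{xH/(\gamma\omega),1\}\big]}{\gamma(\rho-1)}\right)_+ .
\end{equation}
It is continuous and nondecreasing (Lemma~\ref{lem:potential}), so the relation $S(x+\ell(x))=\ell(x)$ defines a function $S:\mathbb R\to\mathbb R$. For $\kappa=1$ this is the scaled soft threshold
\[
S(y)=q\,\mathrm{sign}(y)\Big(|y|-\frac{\gamma^2\rho-1}{\gamma\rho-1}\Big)_+ .
\]
Given an orthogonal matrix $O$, we replace the trace $e$ by $z=O\,S(O^\top e)$, where $S$ acts on each coordinate. The discarded part is $x=e-z$.

\textbf{Choice of basis.} Shrinkage controls $x$ only along the columns of $O$. At each restart we therefore take $O$ to be an eigenbasis of a matrix $M$ that records the excess discarded so far. The natural increment of $M$ is $x^{\otimes2}-\omega\phi^{\otimes2}-\beta I$, but it can have infinite variance. We use instead
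\[
D(e,z,\phi)=\tfrac1q(qe-z)^{\otimes2}+(1-q)\big(e\phi^\top+\phi e^\top-\phi^{\otimes2}\big)-\omega\phi^{\otimes2}-\beta I .
\]
Its sum over a period has the same mean and has finite variance.

\begin{algorithm}[h]
\caption{SR-ETD}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\gamma,\rho,\kappa,T$. Set $n=\lceil T/(2m)\rceil$, $t=0$, $M=\hat A=0$ and $\hat g=0$.
\For{$j=0,\dots,n-1$}
\State Let the columns of $O$ be an orthonormal eigenbasis of $M$, and set $e\gets\phi(s_t)$.
\Repeat
\State $z\gets O\,S(O^\top e)$ and $M\gets M+D(e,z,\phi(s_t))$.
\State Observe $(a_t,r_t,s_{t+1})$ and accept it with probability $\rho_t/\rho$.
\If{it is accepted}
\State $\hat A\gets\hat A+\frac{\rho}{mn}z\big(\phi(s_t)-\gamma\phi(s_{t+1})\big)^\top$,\quad $\hat g\gets\hat g+\frac\rho{mn}z\,r_t$,\quad $e\gets\gamma\rho z+\phi(s_{t+1})$.
\EndIf
\State $t\gets t+1$.
\Until{a transition is rejected}
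\EndFor
\State \textbf{Output:} $\hat\theta=\hat A^{-1}\hat g$. Output $0$ instead if the data run out, if $\hat A$ is singular, or if $\|\hat A^{-1}\hat g\|>2\kappa(B_*+1)/(1-\gamma)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} reads only features, rewards and ratios. It needs neither $\eps$ nor the mixing constants. It uses $\Oc(d^2)$ memory and one eigendecomposition per period, so its steps are more expensive than those of PER-ETD.

\section{Finite-Time Lower and Upper Bounds}

\subsection{Technical Assumptions}\label{sec:assumptions}

In addition to $\gamma,\rho,\kappa$, fix $C_M\ge2$ and $\chi\in[1/\rho,1)$. The class $\Mc$ consists of all problems, with any number of states and any initial distribution, that satisfy the following assumptions.

\begin{assumption}[Bounded mismatch]
$\pi(a|s)\le\rho\,\mu(a|s)$ for all $s$ and $a$.
\end{assumption}
\begin{assumption}[Mixing]\label{ass:mix}
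$P_\mu$ is irreducible, and $\|P_\mu^t(s,\cdot)-d_\mu\|_1\le C_M\chi^t$ for all $s$ and $t$.
\end{assumption}
\begin{assumption}[Normalization]
$|r(s,a)|\le1$, $\|\phi(s)\|\le1$ and $\Sigma\succeq I/\kappa$.
\end{assumption}

These are quantitative forms of the conditions in \cite{guan}. Taking traces gives $d\le\kappa$. The restrictions $C_M\ge2$ and $\chi\ge1/\rho$ serve only to place our hard examples in $\Mc$.

\subsection{Lower Bound for All Estimators}\label{sec:lower}

The \emph{ladder} of height $L$ has states $0,\dots,L$ and two actions. Climbing moves from $k$ to $\min\{k+1,L\}$, and resetting moves to $0$. The target policy always climbs. The behavior policy climbs with probability $1/\rho$, and the trajectory starts in stationarity. For $|\Delta|\le\gamma^L$, set
\begin{equation}\label{eq:ladder}
\phi(k)=\min\{\tau\gamma^{-k},1\},\qquad r(k,\cdot)=\Delta(1-\gamma)\gamma^{-L}\,\mathbf 1\{k=L\}.
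\end{equation}
Then $V(k)=\Delta\gamma^{-k}$. The data reveal nothing about $\Delta$ until the top state is visited. As $L\to\infty$, the pair $(\phi,V/\Delta)$ under $d_\mu$ approaches $(G,H)$. The condition $\gamma^2\rho>1$ is exactly what makes $H$ square integrable. The cosine of the angle between this hidden value function and the feature therefore tends to $c_*>0$.

\begin{theorem}\label{thm:lower}
The following bounds hold for all $T\ge1$, with constants that may also depend on $B$ and $\alpha$.
\begin{enumerate}
\item[(a)] If $0\le B<B_*$, then $R_T(B)=\Omega(T^{-a/2})$.
\item[(b)] For every $B\ge0$, we have $R_T(B)=\Omega(T^{-1/2})$.
\item[(c)] If $0\le\alpha<\sqrt{1+B_*^2}$, then every estimator $\hat V$ of the value function, whether or not it is linear in the features, satisfies
\[
\sup_\Mc\big\{(\E\|\hat V-V\|_\mu^2)^{1/2}-\alpha\eps\big\}=\Omega(T^{-a/2}).
\]
\end{enumerate}
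\end{theorem}

\subsection{Finite-Time Analysis of SR-ETD}\label{sec:upper}

For the analysis we extend the trajectory indefinitely, so that all $n$ periods are completed. Let period $j$ start at time $t_j$ and contain $K_j$ accepted transitions, so that $t_{j+1}=t_j+K_j+1$. Let $\Fc_j$ be the history up to $s_{t_j}$.

Given the history up to $s_t$, the probability that a given action is taken and accepted is its probability under $\pi(\cdot|s_t)$ divided by $\rho$. Hence, given $\Fc_j$, the accepted transitions of period $j$ have the law of a trajectory of $\pi$ from $s_{t_j}$, stopped after an independent number $K$ of steps. In particular, the $K_j$ are independent copies of $K$.

Within a period we index quantities by the number $k$ of accepted transitions, and we usually omit $j$. Thus
\begin{equation}\label{eq:trace}
e_0=\phi_0,\qquad z_k=O\,S(O^\top e_k),\qquad x_k=e_k-z_k,\qquad e_{k+1}=\gamma\rho z_k+\phi_{k+1}.
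\end{equation}
If $Y_{j,k}$ is determined by $\Fc_j$ and the first $k$ transitions of period $j$, define
\[
\Eh[Y]=\frac1{mn}\sum_{j<n}\sum_{k=0}^{K_j}Y_{j,k},\qquad
\Et[Y]=\frac1{mn}\sum_{j<n}\sum_{k\ge0}\rho^{-k}\,\E_\pi[Y_{j,k}\mid\Fc_j].
\]
Here $\E_\pi$ averages over an unstopped trajectory of $\pi$ from $s_{t_j}$. Since $\sum_k\rho^{-k}=m$, the functional $\Et$ is the expectation under a random probability measure.

The bias analysis rests on a deterministic inequality.

\begin{proposition}[Pathwise bound]\label{prop:path}
We have $\beta\ge0$. Let $v_0,v_1,\ldots\in[-1,1]$ be arbitrary. Set $z_{-1}=0$, $z_k=S(\gamma\rho z_{k-1}+v_k)$ and $x_k=\gamma\rho z_{k-1}+v_k-z_k$. Then
\[
\sum_{k\ge0}\rho^{-k}x_k^2\le\sum_{k\ge0}\rho^{-k}(\omega v_k^2+\beta).
\]
\end{proposition}

The choice of basis turns this scalar inequality into a matrix inequality.

\begin{proposition}[Bias bound]\label{prop:bias}
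There is a random variable $\eta'\ge0$ with $\eta'=\Oc_2(T^{-1/2})$ such that $\Et[xx^\top]\preceq c_*^2\,\Sigma+\eta' I$.
\end{proposition}

\begin{proposition}[Variance bound]\label{prop:var}
We have $\hat A=\Et[(\phi-x)\phi^\top]+\Oc_2(T^{-1/2})$ and $\hat g=\Et[(\phi-x)V]+\Oc_2(T^{-1/2})$.
\end{proposition}

By Proposition~\ref{prop:var}, SR-ETD solves the normal equations for $\theta^*$ with the test vector $\phi$ replaced by $\phi-x$. By Proposition~\ref{prop:bias}, this perturbation has relative size at most $c_*$ in every direction, up to the statistical error. Thus $c_*$ plays the role that the contraction modulus $\gamma$ plays in on-policy TD.

\begin{theorem}\label{thm:upper}
On every problem in $\Mc$, the output of SR-ETD satisfies
\[
\err(\hat\theta)\le B_*\eps+\Oc(T^{-1/2}),\qquad
\big(\E\|\Phi\hat\theta-V\|_\mu^2\big)^{1/2}\le\sqrt{1+B_*^2}\;\eps+\Oc(T^{-1/2}).
\]
\end{theorem}

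Below the threshold, truncation at a logarithmic length, as in \cite{guan}, gives the optimal rate.

\begin{proposition}\label{prop:trunc}
There is an estimator with $\err(\hat\theta)=\Oc(T^{-a/2})$ on every problem in $\Mc$.
\end{proposition}

For comparison, Theorem 2 of \cite{guan} bounds the mean square error with exponent $1/(1+\log_{1/\xi}\rho)$, where $\xi=\max\{\gamma,\chi\}$. This is less than half of the optimal exponent $a$.

\begin{corollary}\label{cor}
The dichotomy \eqref{eq:main} holds. Moreover, if $\eps_TT^{1/2}\to\infty$ and $\eps_TT^{a/2}\to0$, then
\[
\inf_{\hat\theta}\ \sup_{\Mc:\ \eps\le\eps_T}\err(\hat\theta)=(B_*+o(1))\,\eps_T .
\]
\end{corollary}

\textbf{Bias and variance tradeoff:} The minimax rate takes only two values as $B$ varies. A method whose remainder is $o(T^{-a/2})$ must accept a bias factor of at least $B_*$, and that factor already suffices for the parametric rate. These statements are uniform over $\Mc$. The hard ladder grows with $T$, so they do not describe the asymptotics of one fixed finite MDP.

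\textbf{Role of the norm:} The bias bounds of \cite{guan} have the form $\xi^b$ times the approximation error in the \emph{supremum} norm, and they are consistent with Theorem~\ref{thm:lower}. On the ladder, that error is larger than $\eps$ by a factor of order $\gamma^{-L}$. We use $\|\cdot\|_\mu$ because it is the norm in which the ETD(1) fixed point is optimal.

\textbf{Impact of the features and the mismatch:} The threshold emerges continuously at $\gamma^2\rho=1$ and grows polynomially in $\kappa$.

\begin{proposition}\label{prop:size}
For $\kappa=1$, formula \eqref{eq:kappa1} holds. For fixed $\gamma$ and $\kappa$, we have $B_*\to0$ as $\rho\downarrow\gamma^{-2}$. For fixed $\gamma$ and $\rho$, we have $B_*^2\asymp\kappa^{1/a-1}$ as $\kappa\to\infty$, with constants independent of $\kappa$.
\end{proposition}

\section{Example: The Constant Feature}

For the feature $\phi\equiv1$, the worst-case bias of PER-ETD can be computed exactly.

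\begin{proposition}\label{prop:per}
Let $\phi\equiv1$ and $\lambda\in[0,1]$. The fixed point of ETD($\lambda$) is $\theta^*$. Let $\theta_b$ be the fixed point of the stationary mean update of PER-ETD($\lambda$) with period $b$. Over all such problems in $\Mc$ with $\eps>0$,
\[
\sup\frac{|\theta_b-\theta^*|}{\eps}=\frac{\gamma^{b+1}\sqrt{\rho^{b+1}-1}}{1-\gamma^{b+1}}>1 .
\]
\end{proposition}

On each fixed problem, $\theta_b\to\theta^*$ as $b\to\infty$. The worst-case relative bias nevertheless grows like $(\gamma^2\rho)^{b/2}$. For $\gamma=0.9$ and $\rho=1.25$, SR-ETD has bias factor $B_*=1/2$, while every version of PER-ETD has a factor above $1$. The ratio between the two is unbounded as $\gamma^2\rho\downarrow1$.

When $\kappa=1$, the feature in \eqref{eq:ladder} is constant. Hence Theorem~\ref{thm:lower}(a), with the threshold \eqref{eq:kappa1}, also applies to the ETD($\lambda$) fixed point for every $\lambda$, including $\lambda=0$.

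\section{Conclusion}

We determined how far the rate of PER-ETD can be improved by allowing bias. When $\gamma^2\rho>1$, the on-policy rate is attainable exactly when the allowance is at least $B_*$ times the approximation error, and SR-ETD attains it at the threshold. We have not optimized the constants in the remainder terms. It is open whether $B_*$ can be attained with $\Oc(d)$ memory, or without knowledge of $\kappa$.

\appendix
\section*{\LARGE Supplementary Materials}

\section{Supporting Lemmas}

The first lemma is the standard two-point bound.

\begin{lemma}\label{lem:twopoint}
Suppose two problems share $d_\mu$ and have data distributions $Q_1,Q_2$ at total variation distance at most $\delta$. For any functions $f_1,f_2$ and any estimator $\hat f$,
\[
\max_i\E_i\|\hat f-f_i\|_\mu^2\ge\tfrac14(1-\delta)\|f_1-f_2\|_\mu^2 .
\]
\end{lemma}
\begin{proof}
Integrate $\frac12\sum_i\|\hat f-f_i\|_\mu^2\ge\frac14\|f_1-f_2\|_\mu^2$ against $\min\{Q_1,Q_2\}$, whose mass is at least $1-\delta$.
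\end{proof}

\begin{lemma}[Potential function]\label{lem:potential}
We have $\beta\ge0$. There is an even, convex, continuously differentiable function $U\ge0$ with $U(0)=0$ and $U'=2\ell$ such that
\begin{equation}\label{eq:potential}
x^2-2vx+\omega v^2+\beta\ \ge\ \rho\,U(\gamma x)-U(x)\qquad\text{for all }x\in\mathbb R,\ |v|\le1 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi(x)=\min_{|v|\le1}(x^2-2vx+\omega v^2)$. This function is even and continuously differentiable. For $x\ge0$, the minimizer is $\min\{x/\omega,1\}$ and
\[
\psi'(x)=2\big(x-\min\{x/\omega,1\}\big).
\]
Thus $\psi'$ is convex on $[0,\infty)$. Since $\omega<1$, it is nonpositive on $[0,1]$.

Let $\Psi(x)=\E\psi(xH)$ and $\bar x=\omega\tau=\E[GH]/\E H^2\in(0,1)$. For $x\ge0$,
\begin{equation}\label{eq:Psiprime}
\Psi'(x)=2\big(x\,\E H^2-\E[H\min\{xH/\omega,1\}]\big).
\end{equation}
This function is convex and vanishes at $0$ and at $\bar x$. It is therefore nonpositive on $[0,\bar x]$, and it is nonnegative and nondecreasing on $[\bar x,\infty)$. Hence the minimum of $\Psi$ is
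\[
\Psi(\bar x)=\bar x^2\E H^2-2\bar x\E[GH]+\omega\E G^2=\frac{\omega-c_*^2}{\kappa}=-\beta .
\]
As $\Psi(0)=0$, we obtain $\beta\ge0$.

Let $W=(\Psi+\beta)/(\rho-1)\ge0$. Conditioning on whether $K=0$ gives $\Psi(x)=(1-1/\rho)\psi(x)+\Psi(x/\gamma)/\rho$. Equivalently,
\begin{equation}\label{eq:W}
\rho W(x)=\psi(x)+\beta+W(x/\gamma).
\end{equation}
Define $U(x)=W(x/\gamma)$ for $|x|\ge\gamma\bar x$, and $U(x)=0$ otherwise. Since $W(\bar x)=W'(\bar x)=0$ and $W'$ is nondecreasing beyond $\bar x$, the function $U$ is convex and continuously differentiable. For $x\ge0$ we have $U'(x)=(\Psi'(x/\gamma))_+/(\gamma(\rho-1))$. This equals $2\ell(x)$ by \eqref{eq:moments}, \eqref{eq:ell} and \eqref{eq:Psiprime}.

It remains to show that $\psi(x)+\beta+U(x)\ge\rho U(\gamma x)$. If $|x|\ge\gamma\bar x$, the left side equals $\rho W(x)$ by \eqref{eq:W}, and $W(x)\ge U(\gamma x)$. If $|x|<\gamma\bar x$, both values of $U$ vanish. In that case the monotonicity of $\psi$ on $[0,1]$ and \eqref{eq:W} give
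\[
\psi(x)+\beta\ge\psi(\gamma\bar x)+\beta=\rho W(\gamma\bar x)\ge0.\qedhere
\]
\end{proof}

\begin{lemma}[Size of the trace]\label{lem:size}
In \eqref{eq:trace}, the norms of $e_k$, $z_k$ and $x_k$ are at most $\gamma^{-k}/(1-\gamma)$. Moreover, $D_k=D(e_k,z_k,\phi_k)$ satisfies $\|D_k\|=\Oc(\gamma^{-k})$.
\end{lemma}
\begin{proof}
Let $x\ge0$ and $y=x+\ell(x)$. Since $q/(1-q)=1/(\gamma^2\rho-1)$,
\[
qy-S(y)=(1-q)\Big(\frac{x}{\gamma^2\rho-1}-\ell(x)\Big).
\]
By \eqref{eq:moments} and \eqref{eq:ell}, this lies between $0$ and $(1-q)/(\gamma\rho-1)\le1$. As $S$ is odd and nonnegative on $[0,\infty)$, we get
\[
\|z_k\|\le q\|e_k\|,\qquad \|x_k\|\le\|e_k\|,\qquad \|qe_k-z_k\|^2\le d\le\kappa .
\]
Thus $\|e_{k+1}\|\le\gamma\rho q\|e_k\|+1=\|e_k\|/\gamma+1$, which gives the first claim. The second follows because the first term of $D_k$ is bounded and the other terms are at most linear in $e_k$.
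\end{proof}

\begin{lemma}[Averages over periods]\label{lem:avg}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose $\|Y_{j,k}\|\le y_k$ for deterministic $y_k$, and $\sigma^2=\E(\sum_{k\le K}y_k)^2<\infty$. Then $\Eh[Y]-\Et[Y]$ has mean zero and is $\Oc_2(\sigma T^{-1/2})$. If $y_k=\Oc(\gamma^{-k})$, then $\sigma=\Oc(1)$.
\item[(b)] Let $f$ be a function of the state with $\|f\|_\infty=\Oc(1)$, and let $\bar f=d_\mu^\top f$. Then $\Eh[f]$ and $\Et[f]$ are both $\bar f+\Oc_2(T^{-1/2})$, and both have expectation $\bar f+\Oc(1/T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By the description of a period in Section~\ref{sec:upper}, the $j$th summand of $\Et[Y]$ is the conditional mean, given $\Fc_j$, of the $j$th summand of $\Eh[Y]$. Hence $mn(\Eh[Y]-\Et[Y])$ is a sum of $n$ martingale differences, each with second moment at most $\sigma^2$. For the last claim, use $\sum_{k\le K}\gamma^{-k}\le H/(1-\gamma)$ and $\E H^2<\infty$.

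(b) By Assumption~\ref{ass:mix}, the function $w=\sum_{t\ge0}P_\mu^t(f-\bar f)$ satisfies $\|w\|_\infty=\Oc(1)$ and $w-P_\mu w=f-\bar f$. Therefore
\[
mn\,\Eh[f]=\sum_{t<t_n}f(s_t)=t_n\bar f+w(s_0)-w(s_{t_n})+\sum_{t<t_n}\big(w(s_{t+1})-P_\mu w(s_t)\big).
\]
The variable $t_n$ has mean $mn$ and variance $\Oc(n)$. The event $\{t<t_n\}$ depends only on the acceptance decisions before time $t$. The last sum is thus a stopped martingale with bounded increments, so it has mean zero and second moment $\Oc(n)$. This proves the claims for $\Eh[f]$, and part (a) transfers them to $\Et[f]$.
\end{proof}

\section{Proof of the Lower Bound (Theorem~\ref{thm:lower})}

Take the ladder with $L\ge1$ large enough that $\tau\gamma^{-L}\ge1$. Its stationary distribution is the law of $\min\{K,L\}$. Since $\phi(\min\{K,L\})=G$, we have $\Sigma=1/\kappa$. Two copies of the chain that use the same actions meet at the first reset, so $\|P_\mu^t(s,\cdot)-d_\mu\|_1\le2\rho^{-t}$. The rewards are bounded by $1$. Thus the ladder belongs to $\Mc$.

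Let $H_L=\gamma^{-\min\{K,L\}}$. Since $V(k)=\Delta\gamma^{-k}$, we have $\|\Phi\theta^*\|_\mu=|\Delta|\,p_L$ and $\eps=|\Delta|\,p_L^\perp$, where
\[
p_L=\frac{\E[GH_L]}{\sqrt{\E G^2}},\qquad p_L^\perp=\sqrt{\E H_L^2-p_L^2}.
\]
By monotone convergence,
\begin{equation}\label{eq:limits}
p_L\to c_*\sqrt{\E H^2},\qquad p_L^\perp\to\sqrt{(1-c_*^2)\,\E H^2}\qquad(L\to\infty).
\end{equation}

Fix a small $\delta>0$ and let $L=\lceil\log_\rho(T/\delta)\rceil$. Since $\gamma=\rho^{-a/2}$, we have $\gamma^L\ge\gamma(\delta/T)^{a/2}$. Compare the ladders with parameters $\Delta$ and $-\Delta$. Their data coincide unless state $L$ is visited before time $T$, which has probability at most $T\rho^{-L}\le\delta$. Their fixed points are opposite. By Lemma~\ref{lem:twopoint}, every estimator satisfies, on one of the two ladders,
\begin{equation}\label{eq:lowerkey}
\err(\hat\theta)\ge\sqrt{1-\delta}\,|\Delta|\,p_L .
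\end{equation}

(a) With $\Delta=\gamma^L$, we obtain
\[
R_T(B)\ge\gamma^L\big(\sqrt{1-\delta}\,p_L-Bp_L^\perp\big).
\]
As $\delta\to0$, we have $L\to\infty$ uniformly in $T$. By \eqref{eq:limits}, the bracket then tends to $(B_*-B)\sqrt{(1-c_*^2)\E H^2}>0$. Fixing a sufficiently small $\delta$ proves (a).

(c) Apply Lemma~\ref{lem:twopoint} to the two value functions instead. This replaces $p_L$ in \eqref{eq:lowerkey} by $\sqrt{\E H_L^2}$. Since $\sqrt{\E H_L^2}/p_L^\perp\to(1-c_*^2)^{-1/2}=\sqrt{1+B_*^2}$, the same argument applies.

(b) Take states $s=\pm1$, a single action, $\phi(s)=r(s)=s$, and a uniform initial state. The state stays unchanged with probability $(1+p)/2$, where $p$ is either $0$ or $\chi/(2\sqrt T)$. The $\ell_1$ distance to stationarity after $t$ steps is $p^t$, so both problems are in $\Mc$. We have $V=\phi/(1-\gamma p)$. Hence $\eps=0$, and the two fixed points differ by at least $\gamma\chi/(2\sqrt T)$. The Kullback--Leibler divergence of the second data distribution from the first is at most $Tp^2\le1/4$. Pinsker's inequality and Lemma~\ref{lem:twopoint} give (b). \qed

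\section{Proofs of Propositions and Theorem for SR-ETD}

\subsection{Proof of Proposition~\ref{prop:path}}

Lemma~\ref{lem:potential} gives $\beta\ge0$. The definition of $S$ gives $z_k=\ell(x_k)=U'(x_k)/2$. Put $J_k=2z_kx_k-U(x_k)$ and $J_{-1}=0$. Since $U$ is convex and $U(0)=0$, we have $J_k\ge0$. The tangent to $U$ at $x_{k-1}$ gives
\[
U(\gamma x_k)\ge2\gamma z_{k-1}x_k-J_{k-1},
\]
and this also holds for $k=0$ because $U\ge0$. Apply \eqref{eq:potential} at $(x_k,v_k)$ and use $\gamma\rho z_{k-1}-z_k=x_k-v_k$:
\begin{align*}
x_k^2-2v_kx_k+\omega v_k^2+\beta&\ge2\gamma\rho z_{k-1}x_k-\rho J_{k-1}-2z_kx_k+J_k\\
&=2x_k^2-2v_kx_k+J_k-\rho J_{k-1}.
\end{align*}
Thus $\omega v_k^2+\beta-x_k^2\ge J_k-\rho J_{k-1}$. Multiply by $\rho^{-k}$ and sum over $k\le N$. The right side telescopes to $\rho^{-N}J_N\ge0$. Letting $N\to\infty$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:bias}}

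\emph{Step 1: the mean increment of $M$.} Run \eqref{eq:trace} along any infinite path. All series below converge absolutely, by Lemma~\ref{lem:size} and $\rho^{-k}\gamma^{-2k}=q^k$. Expanding $x_k=e_k-z_k$ gives
\[
x_k^{\otimes2}=\tfrac1q(qe_k-z_k)^{\otimes2}+(1-q)\big(e_k^{\otimes2}-\tfrac1qz_k^{\otimes2}\big).
\]
Since $(e_{k+1}-\phi_{k+1})^{\otimes2}=\frac\rho qz_k^{\otimes2}$ and $e_0=\phi_0$, we also have
\[
\sum_{k\ge0}\rho^{-k}\tfrac1qz_k^{\otimes2}=\sum_{k\ge0}\rho^{-k}(e_k-\phi_k)^{\otimes2}.
\]
Combining these with $e^{\otimes2}-(e-\phi)^{\otimes2}=e\phi^\top+\phi e^\top-\phi^{\otimes2}$ yields
\begin{equation}\label{eq:proxy}
\sum_{k\ge0}\rho^{-k}D_k=\sum_{k\ge0}\rho^{-k}\big(x_k^{\otimes2}-\omega\phi_k^{\otimes2}-\beta I\big).
\end{equation}

Let $M_j$ be the value of $M$ after $j$ periods, and let $\Gamma_j=M_{j+1}-M_j=\sum_{k\le K_j}D_{j,k}$. Let $o$ be a column of the matrix $O$ used in period $j$. The coordinates of \eqref{eq:trace} along $o$ follow the scalar recursion of Proposition~\ref{prop:path}, with $v_k=o^\top\phi_k\in[-1,1]$. That proposition and \eqref{eq:proxy} give
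\begin{equation}\label{eq:diag}
o^\top\E[\Gamma_j\mid\Fc_j]\,o\le0 .
\end{equation}

\emph{Step 2: approachability.} Let $M_j^+$ be the positive part of the symmetric matrix $M_j$. It is a nonnegative combination of the matrices $oo^\top$, so \eqref{eq:diag} gives $\E\,\mathrm{tr}(M_j^+\Gamma_j)\le0$. The norm $\|M_{j+1}^+\|$ is the distance from $M_{j+1}$ to the cone of negative semidefinite matrices. This cone contains $M_j-M_j^+$, so $\|M_{j+1}^+\|\le\|M_j^++\Gamma_j\|$. Hence
\[
\E\|M_{j+1}^+\|^2\le\E\|M_j^+\|^2+\E\|\Gamma_j\|^2 .
\]
Lemma~\ref{lem:size} gives $\E\|\Gamma_j\|^2=\Oc(\E H^2)=\Oc(1)$. Therefore $\E\|M_n^+\|^2=\Oc(n)$.

\emph{Step 3: conclusion.} We have $\Eh[D]=M_n/(mn)$. By \eqref{eq:proxy} and Lemma~\ref{lem:avg},
\[
\Et[x^{\otimes2}]=\Et[D]+\omega\Et[\phi^{\otimes2}]+\beta I=\frac{M_n}{mn}+\omega\Sigma+\beta I+\Oc_2(T^{-1/2}).
\]
Here $M_n\preceq\|M_n^+\|I$, and $\|M_n^+\|/(mn)=\Oc_2(T^{-1/2})$ by Step 2. Finally, $\beta\ge0$ and $I\preceq\kappa\Sigma$ give $\omega\Sigma+\beta I\preceq(\omega+\beta\kappa)\Sigma=c_*^2\Sigma$. \qed

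\subsection{Proof of Proposition~\ref{prop:var}}

We have $\hat A=\Eh[Y]$ and $\hat g=\Eh[Y']$, where $Y_0=0$, $Y_0'=0$ and, for $k\ge1$,
\[
Y_k=\rho z_{k-1}(\phi_{k-1}-\gamma\phi_k)^\top,\qquad Y_k'=\rho z_{k-1}r_{k-1}.
\]
Both are $\Oc(\gamma^{-k})$ by Lemma~\ref{lem:size}. By Lemma~\ref{lem:avg}(a), it suffices to compute $\Et[Y]$ and $\Et[Y']$. For any bounded sequence $f_k$, with $z_{-1}=0$,
\[
\sum_{k\ge1}\rho^{-k}\rho z_{k-1}(f_{k-1}-\gamma f_k)=\sum_{k\ge0}\rho^{-k}(z_k-\gamma\rho z_{k-1})f_k=\sum_{k\ge0}\rho^{-k}(\phi_k-x_k)f_k .
\]
Taking $f_k=\phi_k^\top$ gives $\Et[Y]=\Et[(\phi-x)\phi^\top]$.

Write $V_k$ for the value of the $k$th state of the period. The vector $z_{k-1}$ is determined before the action at step $k-1$ is drawn. The Bellman equation therefore gives
\[
\E_\pi[z_{k-1}r_{k-1}\mid\Fc_j]=\E_\pi[z_{k-1}(V_{k-1}-\gamma V_k)\mid\Fc_j].
\]
Taking $f_k=V_k$ gives $\Et[Y']=\Et[(\phi-x)V]$. \qed

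\subsection{Proof of Theorem~\ref{thm:upper}}

Let $h=V-\Phi\theta^*$ and $\tilde\eps=(\Et[h^2])^{1/2}$. We have $\|\Phi\theta^*\|_\mu\le1/(1-\gamma)$, so $\|\theta^*\|\le\sqrt\kappa/(1-\gamma)$ and
\begin{equation}\label{eq:hbound}
\tilde\eps\le\|h\|_\infty\le2\sqrt\kappa/(1-\gamma).
\end{equation}
Also $\sum_sd_\mu(s)\phi(s)h(s)=0$, and Lemma~\ref{lem:avg}(b) gives $\E\tilde\eps^2=\eps^2+\Oc(1/T)$.

For $u\in\mathbb R^d$ write $N=\|\Phi u\|_\mu$, so that $\|u\|\le\sqrt\kappa N$. By Lemma~\ref{lem:avg}(b) and Propositions~\ref{prop:bias} and~\ref{prop:var}, there is a single random variable $\eta\ge0$, with $\eta=\Oc_2(T^{-1/2})$, such that the following hold for all $u$ simultaneously:
\begin{gather}
\Et[(\phi^\top u)^2]\le(1+\eta)N^2,\qquad |\Et[h\,\phi^\top u]|\le\eta N,\qquad \Et[(x^\top u)^2]\le(c_*+\eta)^2N^2,\label{eq:good1}\\
\big|u^\top\hat Au-N^2+\Et[(x^\top u)(\phi^\top u)]\big|\le\eta N^2,\label{eq:good2}\\
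\big|u^\top(\hat g-\hat A\theta^*)+\Et[(x^\top u)h]\big|\le\eta N.\label{eq:good3}
\end{gather}
Let $\mathcal E=\{\eta\le\eta_0,\ t_n\le T\}$, where $\eta_0\le1$ is a small positive constant chosen below. Since $t_n$ has mean at most $T/2+m$ and variance $\Oc(T)$, Chebyshev's inequality gives $\Pb(\mathcal E^c)=\Oc(1/T)$. We now work on $\mathcal E$.

By \eqref{eq:good1}, \eqref{eq:good2} and the Cauchy--Schwarz inequality,
\[
u^\top\hat Au\ge\big(1-\eta-(c_*+\eta)\sqrt{1+\eta}\big)N^2 .
\]
Since $c_*<1$, the matrix $\hat A$ is invertible if $\eta_0$ is small enough.

Now take $u=\hat A^{-1}\hat g-\theta^*$, so that $\hat Au=\hat g-\hat A\theta^*$. Then \eqref{eq:good2} and \eqref{eq:good3} give
\[
N^2\le\Et\big[(x^\top u)(\phi^\top u-h)\big]+\eta N(1+N).
\]
By \eqref{eq:good1},
\[
\Et[(\phi^\top u-h)^2]\le\tilde\eps^2+(1+\eta)N^2+2\eta N\le\Big(\sqrt{\tilde\eps^2+N^2}+\eta(1+N)\Big)^2 .
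\]
Apply the Cauchy--Schwarz inequality, divide by $N$ (the case $N=0$ is trivial), and use \eqref{eq:hbound} and $\eta\le1$. For a constant $C_1$ that does not depend on $\eta_0$, we obtain
\[
N-c_*\sqrt{\tilde\eps^2+N^2}\le C_1\eta(1+N).
\]
As a function of $N$, the left side has slope at least $1-c_*$ and vanishes at $B_*\tilde\eps$. Hence
\[
N\le B_*\tilde\eps+\frac{C_1\eta(1+N)}{1-c_*}.
\]
If $C_1\eta_0\le(1-c_*)/2$, this gives $N\le2B_*\tilde\eps+1=\Oc(1)$. Substituting back, we get
\begin{equation}\label{eq:final}
N\le B_*\tilde\eps+C_2\eta
\end{equation}
for a constant $C_2$ that does not depend on $\eta_0$. We also require $C_2\eta_0\le1$. Then \eqref{eq:hbound} and \eqref{eq:final} give
\[
\|\hat A^{-1}\hat g\|\le\sqrt\kappa\Big(\frac1{1-\gamma}+\frac{2B_*\sqrt\kappa}{1-\gamma}+1\Big)\le\frac{2\kappa(B_*+1)}{1-\gamma}.
\]
So on $\mathcal E$ the algorithm outputs $\hat A^{-1}\hat g$, and \eqref{eq:final} bounds its error. On $\mathcal E^c$ the error is $\Oc(1)$, because the output is always bounded. Minkowski's inequality now gives
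\[
\err(\hat\theta)\le B_*\sqrt{\E\tilde\eps^2}+C_2\sqrt{\E\eta^2}+\Oc\big(\sqrt{\Pb(\mathcal E^c)}\big)\le B_*\eps+\Oc(T^{-1/2}).
\]
The second claim follows from \eqref{eq:pyth}. \qed

\section{Proofs of the Remaining Results}

\subsection{Proof of Proposition~\ref{prop:trunc}}

Use the same periods, with the unshrunk trace $\bar e_k=\sum_{i\le k}(\gamma\rho)^{k-i}\phi_i$. Since $\gamma\rho>1$, we have $\|\bar e_k\|=\Oc((\gamma\rho)^k)$. Let $b=\lceil\log_\rho T\rceil$. Set $Y_k=\rho\,\bar e_{k-1}r_{k-1}$ for $1\le k\le b$, and $Y_k=0$ otherwise. Along any path,
\[
\sum_{k\ge0}\rho^{-k}\bar e_kr_k=\sum_{i\ge0}\rho^{-i}\phi_i\sum_{k\ge i}\gamma^{k-i}r_k ,
\]
and the terms with $k\ge b$ on the left total $\Oc(\gamma^b)$. Hence $\Et[Y]=\Et[\phi V]+\Oc(\gamma^b)$. Lemma~\ref{lem:avg}(a) applies with
\[
\sigma^2=\Oc\big(\E(\gamma\rho)^{2\min\{K,b\}}\big)=\Oc\big((\gamma^2\rho)^b\big)=\Oc(T\gamma^{2b}).
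\]
Since $\gamma^b\le T^{-a/2}$ and $\sum_sd_\mu(s)\phi(s)V(s)=\Sigma\theta^*$, Lemma~\ref{lem:avg} gives
\[
\Eh[Y]=\Sigma\theta^*+\Oc_2(T^{-a/2}),\qquad \hat\Sigma:=\Eh[\phi\phi^\top]=\Sigma+\Oc_2(T^{-1/2}).
\]
Output $\hat\Sigma^{-1}\Eh[Y]$ if $t_n\le T$ and $\hat\Sigma\succeq I/(2\kappa)$, and output $0$ otherwise. In the first case the error is at most $2\kappa\|\Eh[Y]-\hat\Sigma\theta^*\|=\Oc_2(T^{-a/2})$. The second case has probability $\Oc(1/T)$ and bounded error. \qed

\subsection{Proof of Corollary~\ref{cor}}

The function $R_T(B)$ is nonincreasing in $B$. Thus \eqref{eq:main} follows from Theorem~\ref{thm:lower}(a) and (b), Theorem~\ref{thm:upper} and Proposition~\ref{prop:trunc}.

For the second claim, Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, fix $\delta$, let $L=\lceil\log_\rho(T/\delta)\rceil$, and take $\Delta=\eps_T/p_L^\perp$. For large $T$ we have $\Delta\le\gamma^L$, because $\eps_T=o(T^{-a/2})$. Both ladders then have $\eps=\eps_T$. By \eqref{eq:limits} and \eqref{eq:lowerkey}, the error on one of them is at least $(\sqrt{1-\delta}\,B_*-o(1))\eps_T$. Since $\delta$ is arbitrary, the claim follows. \qed

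\subsection{Proof of Proposition~\ref{prop:size}}

For $\kappa=1$ we have $G=1$, and \eqref{eq:moments} gives
\[
c_*^2=\frac{(\rho-1)(\gamma^2\rho-1)}{(\gamma\rho-1)^2},\qquad 1-c_*^2=\frac{\rho(1-\gamma)^2}{(\gamma\rho-1)^2}.
\]
This proves \eqref{eq:kappa1}. In general, $G\le1$ gives $c_*^2\le\kappa(\E H)^2/\E H^2$, which tends to $0$ as $\rho\downarrow\gamma^{-2}$.

Now let $\kappa\to\infty$. Then $\tau\to0$ and $G/\tau\to H$ in $L^2$, so $\kappa\asymp\tau^{-2}$. Put $Z=H-G/\tau=(H-1/\tau)_+$. The variables $G/\tau$ and $Z$ are at the same distance from the line spanned by $H$. Therefore
\[
(1-c_*^2)\,\E(G/\tau)^2=\E Z^2-\frac{(\E[ZH])^2}{\E H^2}=(1-o(1))\,\E Z^2 ,
\]
where we used $(\E[ZH])^2\le\E Z^2\cdot\E[H^2\mathbf 1\{H>1/\tau\}]$. Since $\Pb(H>y)\asymp y^{-2/a}$ for $y\ge1$ and $a<1$,
\[
\E Z^2=\int_0^\infty2y\,\Pb(H>y+1/\tau)\,dy\asymp\tau^{2/a-2}\asymp\kappa^{1-1/a}.
\]
Thus $1-c_*^2\asymp\kappa^{1-1/a}$, and $B_*^2\asymp\kappa^{1/a-1}$. \qed

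\subsection{Proof of Proposition~\ref{prop:per}}

When $\phi\equiv1$, induction in \eqref{eq:etd} gives $e_t=F_t$ for every $\lambda$. Put $L=b+1$. The stationary mean update of PER-ETD($\lambda$) is
\[
\sum_{k=0}^{b}\gamma^kd_\mu^\top P_\pi^k\big(r_\pi-(1-\gamma)\theta\mathbf 1\big)=d_\mu^\top(I-\gamma^LP_\pi^L)V-(1-\gamma^L)\theta .
\]
Letting $b\to\infty$ shows that the ETD($\lambda$) fixed point is $d_\mu^\top V=\theta^*$. For finite $b$, with $h=V-\theta^*\mathbf 1$,
\[
\theta_b-\theta^*=-\frac{\gamma^L}{1-\gamma^L}\,d_\mu^\top P_\pi^Lh .
\]
Let $\nu$ be the density of $d_\mu^\top P_\pi^L$ with respect to $d_\mu$. It has mean $1$. It takes values in $[0,\rho^L]$, because $P_\pi\le\rho P_\mu$ entrywise. Hence $\|\nu-1\|_\mu^2\le\rho^L-1$. Since $d_\mu^\top h=0$, the Cauchy--Schwarz inequality gives
\[
|d_\mu^\top P_\pi^Lh|\le\sqrt{\rho^L-1}\;\eps .
\]
Equality holds on the ladder of height $L$ with the constant feature, value function $V=\mathbf 1\{k=L\}$ and reward $(I-\gamma P_\pi)V$, since there $\nu=\rho^LV$. Finally, $\gamma^2\rho>1$ gives $\gamma^{2L}(\rho^L-1)>1-\gamma^{2L}>(1-\gamma^L)^2$, so the supremum exceeds $1$. \qed

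\end{document}
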